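# How Many Knots Does Importance Weighting Cost? Sharp Rates for Spline Variational Inference with a Learned Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline automatic differentiation variational inference (S-ADVI) fits a spline density and its support by maximizing an importance-weighted bound with $T$ samples. Its published guarantees are upper bounds that do not track $T$. We determine the squared Hellinger error of the optimum up to constant factors, uniformly in $T$, the number of knots $H$ and the dimension $J$. We assume that the objective is evaluated exactly and that the posterior is a product of copies of one positive density on $\mathbb R$ with smooth, suitably monotone tails.

With prespecified, roughly equally spaced knots, the error rate grows with $T$. For fixed $J$, consistency is equivalent to $H/T^{1/\nu}\to\infty$ for Student's $t_\nu$ and to $H/\sqrt{\log 2T}\to\infty$ for the Gaussian. In one dimension, the method's roughness penalty cannot lower these thresholds. With optimized knots and splines of order $m$, the error has order $\min\{1,J[1+(H-N(T))_+]^{-2m}\}$, where $N(T)$ counts the knots lost to the tails. Up to an additive constant, $N(T)$ is $2\log\log T/\log(2\nu+1)$ for $t_\nu$ and twice the iterated logarithm $\log^*T$ for the Gaussian.

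## 1 INTRODUCTION

Variational inference (VI) replaces an intractable posterior by the member of a tractable family that maximizes a lower bound on the evidence (Blei et al., 2017). One way to improve it is to enlarge the family. Another is to tighten the bound by averaging $T$ importance weights, as in the importance weighted autoencoder (IWAE) of Burda et al. (2016).

S-ADVI, introduced by Shao, Yu and Feng (2024), does both. Each of $J$ latent variables receives a spline density of order $m$ with $H$ interior knots. The knots are fixed on $[0,1]$ and mapped onto a learned interval. Those authors bound the Kullback–Leibler (KL) error by $CJ(H^{-m}+\epsilon)$, where $\epsilon$ is the posterior mass outside a chosen region. They also state the bound $CJ(H^{-2m}+\epsilon^2)$ plus an encoder term, and they propose optimizing the knots as a possible improvement.

This paper asks how much of the rate $H^{-2m}$ survives when the posterior has unbounded support, and how much optimized knots can recover. The answer depends on $T$. Excluding posterior mass $\epsilon$ lowers the IWAE objective by at least $\epsilon$, however many samples are used. An error in shape, by contrast, is discounted by a factor of about $T$. As $T$ grows, the optimum therefore gives up resolution to widen its support. Prespecified knots spread apart, while free knots leave the center one at a time.

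For product posteriors satisfying the assumptions of Section 4, the contributions are as follows. (i) We prove matching upper and lower bounds for prespecified knots. The rate $H^{-2m}$ is never attained, and for fixed $H$ the KL error tends to infinity with $T$. (ii) We prove matching bounds for free knots and identify, up to an additive constant, the number of knots lost to the tails. (iii) In one dimension, we find how many free knots a given IWAE gap requires, and we show that the roughness penalty cannot lower the consistency threshold for prespecified knots.

## 2 BACKGROUND

### 2.1 Variational Inference

Fix an observation $\boldsymbol x$ and write $\pi(\boldsymbol z)=p(\boldsymbol z\mid\boldsymbol x)$. Maximizing the IWAE objective is the same as minimizing the gap

$$
G_T(q)=\log p_\theta(\boldsymbol x)-\mathcal L_{\rm IWAE}(q)=-\mathbb E\log\frac1T\sum_{t=1}^T\frac{\pi(\boldsymbol z_t)}{q(\boldsymbol z_t)},\qquad \boldsymbol z_t\overset{\rm iid}{\sim}q .
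$$

In particular, $G_1(q)=D_{KL}(q\|\pi)$. We measure the fit by the squared Hellinger distance $d^2(q,\pi)=\int(\sqrt q-\sqrt\pi)^2$. Since $d^2(q,\pi)\le D_{KL}(q\|\pi)$, each lower bound on $d^2$ is also a lower bound on the KL error.

### 2.2 Spline Approximation

Fix a degree $\varrho\ge1$ and let $m=\varrho+1$. The B-spline of unit mass with knots $t_0<\dots<t_m$ is

$$
b(z)=m\sum_{i=0}^m\frac{(t_i-z)_+^{m-1}}{\prod_{l\ne i}(t_i-t_l)}. \tag{1}
$$

It vanishes outside $[t_0,t_m]$ and satisfies $0\le b\le m/(t_m-t_0)$.

A *spline density* vanishes outside an interval $[\mu,\mu+\sigma]$, called its *domain*. On the domain it is a convex combination of the unit-mass B-splines of order $m$ with simple interior knots and $m$-fold end knots. Its *breakpoints* are the interior knots and the two endpoints.

For a locally finite set $\Xi\subset\mathbb R$, let $\mathcal C(\Xi)$ consist of the finite nonnegative combinations of B-splines (1) whose knots lie in $\Xi$. These knots need not be consecutive. We use two standard facts.

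**Lemma 2.1** (Boehm, 1980; de Boor, 1976; Schumaker, 2007).

(a) *Let $s\in\mathcal C(\Xi)$, and let $A$ be a compact interval with $\int_As>0$. Then $s1_A/\int_As$ is a spline density with domain $A$ and interior knots $\Xi\cap\operatorname{int}A$.*

(b) *Let $B_k$ be the B-splines on consecutive knots of $\Xi$, normalized as a partition of unity. There are linear functionals $\Gamma_k$ with $\Gamma_k1=1$ and $|\Gamma_kf|\le C_m\sup_{\operatorname{supp}B_k}|f|$. They satisfy $\sum_k(\Gamma_kf)B_k(z)=f(z)$ whenever $f$ is a polynomial of degree less than $m$ and $z$ has at least $m$ knots on each side.*

Part (a) expresses the fact that knot insertion preserves nonnegative coefficients.

## 3 POSTERIOR APPROXIMATION WITH A LEARNED SUPPORT

### 3.1 Prespecified and Free Knots

Fix $0=\upsilon_0<\dots<\upsilon_{H+1}=1$. The S-ADVI family $\mathcal Q_H^{\rm fix}$ consists of the products $q=\prod_{j=1}^Jq_j(z_j)$ in which $q_j$ is a spline density with breakpoints $\mu_j+\sigma_j\upsilon_i$. The locations, scales and spline coefficients are all optimized.

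In the larger family $\mathcal Q_H^{\rm free}$, each factor may have any domain and any set of at most $H$ interior knots.

### 3.2 Model Estimation

For either family, let $G^*$ be the infimum of $G_T$. We call $\widehat q$ *near-optimal* if $G_T(\widehat q)\le2G^*$. This includes every exact IWAE maximizer. Under the assumptions below, Lemmas S.1–S.3 give $0<G^*<\infty$, so near-optimal densities exist.

For $J=1$ and $\varrho\ge2$, we also consider the roughness penalty of Shao et al. (2024). It acts on the density rescaled to $[0,1]$, so the penalized gap is

$$
\Psi_\lambda(q)=G_T(q)+\lambda\,\sigma^5\int_\mu^{\mu+\sigma}(q'')^2,\qquad\lambda\ge0 .
$$

## 4 LIMITS OF S-ADVI

We treat prespecified knots first (Theorem 4.2), then free knots (Theorems 4.3 and 4.4), and finally the penalty (Theorem 4.5). The assumptions are the following.

* *(A1)* The posterior is $\pi(\boldsymbol z)=\prod_{j=1}^Jp(z_j)$, where $p$ is a positive $C^m$ density on $\mathbb R$.
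* *(A2)* For some $\kappa>0$, both functions $z\mapsto z^{1+\kappa}p(\pm z)$ are nonincreasing for large $z$.
* *(A3)* For every $\eta>0$ and $k\in\{1,m\}$, the function $(1+|z|)^k|p^{(k)}(z)|\,p(z)^{\eta-1}$ is bounded.
* *(A4)* The prespecified knots satisfy $C_1/H\le\upsilon_i-\upsilon_{i-1}\le C_2/H$ for $1\le i\le H+1$, where $C_1>0$ and $C_2\ge1$.

**Remark 4.1.** Assumptions (A2) and (A3) hold for Gaussian, Student, logistic and Gumbel densities, and for finite Gaussian mixtures such as Case 5 of Shao et al. (2024). Both families are invariant under shifting and rescaling each coordinate, so the marginals may also differ in location and scale.

Constants $c,C>0$, and those implicit in $\asymp$ and $O(1)$, depend only on $p,m,C_1,C_2$ and the choices of $\kappa$ and of $a_0$ below. They never depend on the integers $H,T,J\ge1$.

Define

$$
F_\pm(a)=\int_a^\infty p(\pm z)\,dz,\qquad F=F_++F_-,\qquad \Phi_\pm(a)=\Big\{\int_a^\infty p(\pm z)^2dz\Big\}^{-1}.
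$$

Let $h_*=h_*(H,T)$ be the unique positive solution of

$$
T\,F(Hh_*)=h_*^{2m}.
$$

This equation balances the excluded mass against the discounted shape error at knot spacing $h_*$. Its solution increases with $T$.

**Theorem 4.2.** *Assume (A1)–(A4), and let $r_{\rm fix}=\min\{1,Jh_*^{2m}\}$. Every near-optimal $\widehat q\in\mathcal Q_H^{\rm fix}$ satisfies*

$$
d^2(\widehat q,\pi)\asymp r_{\rm fix}.
$$

*Moreover, $G^*\ge c\,r_{\rm fix}/T$ always, and $G^*\le C\,r_{\rm fix}/T$ whenever $r_{\rm fix}\le c$.*

Free knots are governed by a different quantity. Because $p$ is not a polynomial, $|p^{(m)}|$ is bounded away from zero on some compact interval $I_0$ of positive length. Fix $a_0\ge2$ so large that $I_0\subset[-a_0,a_0]$, the monotonicity in (A2) holds on $[a_0,\infty)$, and $\Phi_\pm(a)\ge a^{1+\kappa}$ there. Section S.1.1 shows that this is possible. Define two sequences of *rungs* by

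$$
a_0^\pm=a_0,\qquad a_{i+1}^\pm=\Phi_\pm(a_i^\pm),
$$

and count them by

$$
N(T,V)=\#\{(i,\pm):a_i^\pm\ge V,\ F_\pm(a_i^\pm)>1/T\},\qquad N(T)=N(T,1).
$$

The recursion has a simple origin. A polynomial piece of a density on $[a,a']$, with $a'\ge4a$, has height $O(1/a')$. It therefore contributes at least a constant times $a'/\Phi_+(a)$ to the second moment of the importance weight. At bounded cost, one piece can climb only about one rung.

**Theorem 4.3.** *Assume (A1)–(A3), and let*

$$
r_{\rm free}=\min\Big\{1,\ J\big[1+(H-N(T))_+\big]^{-2m}\Big\}.
$$

*Every near-optimal $\widehat q\in\mathcal Q_H^{\rm free}$ satisfies $d^2(\widehat q,\pi)\asymp r_{\rm free}$. Moreover, $G^*\ge c\,r_{\rm free}/T$ always, and $G^*\le C\,r_{\rm free}/T$ whenever $r_{\rm free}\le c$.*

The next result describes the gap when there are too few knots to cover the tails.

**Theorem 4.4.** *Assume (A1)–(A3) and $J=1$. Let $H_T(V)$ be the least $H$ for which $\inf_{\mathcal Q_H^{\rm free}}G_T\le V/T$. There is a constant $V_0$ such that, for $V_0\le V\le T$,*

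$$
|H_T(V)-N(T,V)|\le C .
$$

Let $\ell_T$ be the smallest $\ell\ge a_0$ with $F(\ell)\le1/T$.

**Theorem 4.5.** *Assume (A1)–(A4), $J=1$ and $\varrho\ge2$. Let $\lambda\ge0$, and suppose that $\widehat q\in\mathcal Q_H^{\rm fix}$ satisfies $\Psi_\lambda(\widehat q)\le2\inf_{\mathcal Q_H^{\rm fix}}\Psi_\lambda$. Then*

$$
d^2(\widehat q,p)\ge c\min\{1,\ell_T/H\}^{2m},
$$

*where $c$ does not depend on $\lambda$.*

**Corollary 4.6.** *Assume (A1)–(A4), fix $J$, and consider near-optimal densities along any sequence of pairs $(H,T)$.*

(a) *With prespecified knots, $d(\widehat q,\pi)\to0$ if and only if $H/\ell_T\to\infty$.*

(b) *With free knots, $d(\widehat q,\pi)\to0$ if and only if $H-N(T)\to\infty$.*

(c) *With prespecified knots, $H^{2m}d^2(\widehat q,\pi)\to\infty$ whenever $H\to\infty$.*

(d) *With prespecified knots, $D_{KL}(\widehat q\|\pi)\to\infty$ if $H$ is fixed and $T\to\infty$.*

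**Remark 4.7.** Part (d) applies to the standard normal posterior. Hence no KL bound for the IWAE maximizer of the form in Theorem 4.2 of Shao et al. (2024) can have a constant independent of $T$. Part (c) shows that the term $H^{-2m}$ in their Theorem 4.3 is not an attainable rate for these posteriors, even at $T=1$. Free knots attain it in squared Hellinger distance as soon as $H\ge2N(T)$.

All proofs are in Section S.1 of the supplementary material.

## 5 RELATED WORKS

The closest results are the upper bounds of Shao et al. (2024) and their extension to tensor-product splines by Shao, Gu and Yu (2026). Both papers leave the excluded mass as a parameter, and neither gives a lower bound on the error or tracks $T$.

For a fixed proposal and under moment conditions, the gap is asymptotic to the relative variance of the weight divided by $2T$ (Maddison et al., 2017; Domke and Sheldon, 2018). Chérief-Abdellatif et al. (2025) prove that, on compact parameter sets and under moment conditions, the optimal proposal converges to the variance minimizer. These results do not cover our setting, in which every proposal misses some posterior mass and the optimal scale diverges. Domke and Sheldon observe that large $T$ favors wider proposals. We quantify the price of this widening in a spline family. Rainforth et al. (2018) show that large $T$ can harm training through gradient noise, whereas the deterioration here occurs at the global optimum.

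Several ingredients are borrowed. Saturation at order $H^{-m}$ and graded knots are classical (Barrow and Smith, 1978; Schumaker, 2007). De Boor and Daniel (1974) show that nonnegative coefficients can lower the approximation order, so our construction checks positivity explicitly. Adding low-weight components to protect the tails is defensive importance sampling (Hesterberg, 1995; Owen and Zhou, 2000). Lemma S.1 combines the extended-space representation of the gap (Le et al., 2018) with a classical Cauchy–Schwarz bound for the Hellinger distance. Doubly exponential grids with about $\log\log T$ points also appear, for a different purpose, in batched bandits (Perchet et al., 2016).

## 6 RESULTS

We evaluate the rates for two classes of densities satisfying (A1)–(A3), defined by their behavior as $|z|\to\infty$:

1. $p(z)\asymp|z|^{-1-\nu}$ with $\nu>0$, as for Student's $t_\nu$;
2. $-\log p(z)\asymp|z|^\alpha$ with $\alpha>0$, as for the logistic ($\alpha=1$) and for Gaussian mixtures ($\alpha=2$).

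Write $\log^*T$ for the number of logarithms needed to bring $T$ to at most $1$. The entries of Table 1 are derived in Section S.1.9.

**Table 1: Rates for Two Classes of Tails.** The first two rows hold up to constant factors. The last two hold up to additive constants, for $3\le V\le T$.

| | Case 1 | Case 2 |
|---|---|---|
| $h_*$ | $(T/H^\nu)^{1/(2m+\nu)}$ | $\{\log(2HT)\}^{1/\alpha}/H$ |
| $\ell_T$ | $T^{1/\nu}$ | $(\log2T)^{1/\alpha}$ |
| $N(T)$ | $\dfrac{2\log\log T}{\log(2\nu+1)}$ | $2\log^*T$ |
| $N(T,V)$ | $\dfrac{2\log(\log T/\log V)}{\log(2\nu+1)}$ | $2(\log^*T-\log^*V)$ |

**Fixed number of samples.** Take cubic splines, with $J$ and $T$ fixed. Prespecified knots give squared Hellinger error of order $H^{-24/11}$ for $t_3$ and $H^{-8}(\log H)^4$ for the Gaussian. Free knots give $H^{-8}$ for both. At $T=1$ these are also the exact orders of the KL error. In Case 1, the rate with prespecified knots is slower than $H^{-m}$ precisely when $\nu<2m$.

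**Fixed number of knots.** Let $J=1$. By Theorem 4.4, $TG^*\to\infty$ for every fixed $H$, so the usual $1/T$ rate fails even with free knots. In Case 1, for $H$ above a constant and all sufficiently large $T$, the free-knot gap satisfies

$$
T^{-1+c(2\nu+1)^{-H/2}}\le G^*\le T^{-1+C(2\nu+1)^{-H/2}}.
$$

## 7 DISCUSSION

With a learned support, the numbers of knots and samples cannot be chosen independently. For the posteriors studied here, prespecified knots pay for $T$ through a multiplicative loss of resolution. Optimizing the knots reduces this to an additive loss of $N(T)$ knots, which the IWAE optimum cannot avoid.

The deterioration concerns the spline density itself, which S-ADVI reports and interprets. The distribution obtained by importance resampling has KL error at most the gap (Cremer et al., 2017), and the gap does not increase with $T$.

Several questions remain. We do not treat bounded supports, dependent coordinates, the concrete relaxation or optimization error. Our KL lower bounds hold for all $T$, but matching KL upper bounds are proved only for $T=1$ and a small rate. The constants are not computed, so the theorems do not prescribe a value of $H$ for a given small $T$.

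# Supplementary Materials

## S.1 ADDITIONAL LEMMAS AND PROOF DETAILS

### S.1.1 Tail Estimates

Write $\langle z\rangle=1+|z|$. In the range where (A2) holds, $p(\pm Lz)\le L^{-1-\kappa}p(\pm z)$ for $L\ge1$. Hence $p(z)\le C\langle z\rangle^{-1-\kappa}$ on $\mathbb R$. For $a$ in that range, integration gives

$$
F_\pm(La)\le L^{-\kappa}F_\pm(a),\qquad \Phi_\pm(La)\ge L^{1+2\kappa}\Phi_\pm(a),\qquad F_\pm(a)\le a\,p(\pm a)/\kappa. \tag{S1}
$$

The middle inequality shows that $a_0$ exists.

For $0<\delta\le1/4$, let $A_\delta$ be the compact interval that leaves $p$-mass $\delta$ on each side. If $\pm z\in A_\delta$ and $z\ge a_0$, then $F_\pm(z)\ge\delta$. By (S1), $z\le C\delta^{-1/\kappa}$ and $p(\pm z)\ge\kappa\delta/z$. Therefore

$$
\inf_{A_\delta}p\ge c\,\delta^{1+1/\kappa}. \tag{S2}
$$

Let $y,u\ge1$. Any rung that is at least $y$ is at least $\max\{2,y\}\ge(2y)^{1/2}$, and $a_{i+1}^\pm\ge(a_i^\pm)^{1+\kappa}$. Thus at most $C\log(2u)$ rungs lie in $[y,(2y)^u)$, and

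$$
N(T,y)\le N(T,y')+C\log(2u)\qquad\text{whenever }y'\le(2y)^u. \tag{S3}
$$

Let $N_\pm$ be the first index $i$ with $F_\pm(a_i^\pm)\le1/T$. Then $N(T)=N_++N_-$.

### S.1.2 Bounds on the IWAE Gap

For densities $f$ and $g>0$, put $D_T(f,g)=\int(f-g)^2/(Tf+g)$. Note that $D_T\le2$.

**Lemma S.1.** *Let $q=\prod_jq_j$ be a product of spline densities, and let $\epsilon_j$ be the $p$-mass outside the domain of $q_j$. Then*

$$
\sum_j\epsilon_j\le G_T(q),\qquad D_T(q_j,p)\le6G_T(q),\qquad d^2(q,\pi)\le6T\,G_T(q).
$$

*Proof.* Jensen's inequality gives $G_T(q)\ge-\log\int_{q>0}\pi\ge\sum_j\epsilon_j$.

Let $Q=\prod_tq(\boldsymbol z_t)$ and $P=T^{-1}\sum_t\pi(\boldsymbol z_t)\prod_{l\ne t}q(\boldsymbol z_l)$. Then $G_T(q)=D_{KL}(Q\|P)\ge d^2(Q,P)$. For bounded $f$, set $Y=\sum_t\{f(\boldsymbol z_t)-\mathbb E_qf\}$. We have $\mathbb E_PY-\mathbb E_QY=\int f(\pi-q)$ and

$$
\mathbb E_PY^2+\mathbb E_QY^2=(2T-1)\operatorname{Var}_qf+\mathbb E_\pi(f-\mathbb E_qf)^2\le3\int f^2(Tq+\pi).
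$$

By Cauchy–Schwarz,

$$
\Big\{\int f(\pi-q)\Big\}^2\le d^2(Q,P)\int Y^2(\sqrt P+\sqrt Q)^2\le6G_T(q)\int f^2(Tq+\pi).
$$

Taking $f=(p-q_j)/(Tq_j+p)$, as a function of $z_j$, gives the second claim. Taking $f=(\pi-q)/(Tq+\pi)$ gives $D_T(q,\pi)\le6G_T(q)$. The third claim follows from $d^2\le D_1\le TD_T$. ∎

**Lemma S.2.** *Let $0<\delta\le1/4$, and let $s$ be continuous and positive on $A=A_\delta$. Put*

$$
S=\int_As,\qquad f=\frac{s1_A}{S},\qquad p_\delta=\frac{p1_A}{1-2\delta},\qquad W=\int_A\frac{p_\delta^2}{f},\qquad\mathcal K=D_{KL}(f\|p_\delta).
$$

*Then*

$$
G_T(f^{\otimes J})\le4J\delta+\frac{2(W^J-1)}T+J\mathcal K\exp\Big\{-\frac{T-1}{8W^J}\Big\}. \tag{S4}
$$

*Moreover, with $Z=4\max\{S,\sup_As\}\int_Ap^2/s$,*

$$
W\le Z,\qquad\mathcal K\le\log Z+C\log(1/\delta). \tag{S5}
$$

*Proof.* The weights $w_t=\prod_jp_\delta(z_{tj})/f(z_{tj})$ have mean $1$ and second moment $W^J$. Let $\bar w$ be their average, and let $\varphi(x)=x-1-\log x$. The gap equals $-J\log(1-2\delta)+\mathbb E\varphi(\bar w)$, and the first term is at most $4J\delta$.

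For $x\ge1/4$ we have $\varphi(x)\le2(x-1)^2$, which gives the second term of (S4). On the remaining event, convexity, symmetry and independence give

$$
\mathbb E[\varphi(\bar w);\bar w<1/4]\le\mathbb E\varphi(w_1)\,\Pr(w_2+\dots+w_T<T/4).
$$

Here $\mathbb E\varphi(w_1)=J\mathcal K$. For $T\ge2$, use $T/4\le(T-1)/2$ and $\mathbb Ee^{-uw_t}\le\exp(-u+u^2W^J/2)$ with $u=1/(2W^J)$. Markov's inequality then bounds the probability by the exponential in (S4). For $T=1$ that exponential equals $1$.

The bound $W\le Z$ follows from $1-2\delta\ge1/2$. Cauchy–Schwarz gives $1/S\le4\int_Ap^2/s$, so $f\le Z$. The bound on $\mathcal K$ now follows from (S2). ∎

### S.1.3 Breakpoints in the Center and in the Tails

**Lemma S.3.** *If a spline density $f$ has at most $k$ breakpoints in $I_0$, then $d^2(f,p)\ge c(1+k)^{-2m}$.*

*Proof.* Suppose $f$ is a polynomial on an interval $I\subset I_0$, and put $u=|I|/(m+1)$. For $z$ in the first subinterval of $I$ of length $u$, the $m$-th difference satisfies

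$$
|\Delta_u^m(p-f)(z)|=|\Delta_u^mp(z)|\ge cu^m.
$$

Integrating over $z$ gives $\int_I|p-f|\ge c|I|^{m+1}$. Summing over at most $k+1$ pieces and using convexity, we get $\|p-f\|_1\ge c(1+k)^{-m}$. Finally, $\|p-f\|_1\le2d(f,p)$. ∎

A factor with prespecified knots and domain length $\sigma$ has at most $\min\{H+2,\,1+CH/\sigma\}$ breakpoints in $I_0$. For such a factor,

$$
d^2(f,p)\ge c\min\{1,\sigma'/H\}^{2m},\qquad\sigma'=\max\{\sigma,a_0\}. \tag{S6}
$$

We pass from factors to products using

$$
d^2(q,\pi)=2-2\prod_j\{1-\tfrac12d^2(q_j,p)\}\ge\tfrac12\min\Big\{1,\sum_jd^2(q_j,p)\Big\}. \tag{S7}
$$

**Lemma S.4.** *If $f$ is a spline density and $V\ge1+TD_T(f,p)$, then $f$ has at least $N(T,V)-C$ breakpoints outside $[-a_0,a_0]$.*

*Proof.* Since $p^2\le2(p-f)^2+2f^2$,

$$
\int\frac{p^2}{f+p/T}\le2TD_T(f,p)+2\le2V. \tag{S8}
$$

Suppose that $a\ge a_0$, $a'\ge4a$, and $(a,a')$ contains no breakpoint. On this interval $f$ is a nonnegative polynomial of degree less than $m$, possibly zero, with integral at most $1$. By equivalence of norms, $f\le u:=C_3/a'$ there.

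If $p(2a)\ge Tu$, then $f\le p/T$ on $(a,2a)$. In this case (S8) and (S1) give

$$
2V\ge\frac T2\int_a^{2a}p\ge\frac T2(1-2^{-\kappa})F_+(a).
$$

Otherwise $f+p/T\le2u$ on $(2a,4a)$, and

$$
2V\ge\frac1{2u}\int_{2a}^{4a}p^2\ge\frac{a'}{4C_3\Phi_+(2a)}.
$$

Hence there is a constant $C_4\ge2$ such that, for all $a\ge a_0$,

$$
F_+(a)>C_4V/T\quad\Longrightarrow\quad\big(a,\ C_4V\Phi_+(2a)\big)\text{ contains a breakpoint}. \tag{S9}
$$

Put $L=(2C_4V)^{1/\kappa}$. Take a rung $a_i^+\ge2La_0$ with $F_+(a_i^+)>1/T$, and let $a=a_i^+/(2L)$. By (S1),

$$
F_+(a)\ge(2L)^\kappa F_+(a_i^+)>\frac{C_4V}T,\qquad C_4V\Phi_+(2a)\le C_4VL^{-1-2\kappa}a_{i+1}^+\le\frac{a_{i+1}^+}{2L}.
$$

So the interval $(a_i^+/(2L),\,a_{i+1}^+/(2L))$ contains a breakpoint. These intervals are disjoint and lie to the right of $a_0$.

The left tail is treated in the same way, giving at least $N(T,2La_0)$ breakpoints in total. Since $2La_0\le(2V)^C$, the claim follows from (S3). ∎

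### S.1.4 Construction of Spline Approximations

We first cover a tail with one knot per rung.

**Lemma S.5.** *Let $L\ge1$ and $0\le k\le N_+$, and put $y_i=L2^{(i-k)/\kappa}a_i^+$ for $k\le i\le N_+$. Suppose that $\Xi$ contains $m$ points of $[-1,0]$ and meets each interval $[2y_i,4y_i]$. Then there is $g_+\in\mathcal C(\Xi)$, positive on $[0,y_{N_+}]$, with*

$$
\int g_+\le2,\qquad g_+\le C,\qquad g_+\ge\frac c{y_k}\ \text{ on }[0,y_k],\qquad\int_{y_k}^{y_{N_+}}\frac{p^2}{g_+}\le CL^{-2\kappa}.
$$

*Also, $F_+(y_{N_+})\le L^{-\kappa}/T$. The mirror statement gives a function $g_-$ for the left tail.*

We call the intervals $[2y_i,4y_i]$ and their left counterparts *tail intervals*.

*Proof.* Let $b_i$ be the B-spline whose knots are the $m$ given points and one point of $\Xi\cap[2y_i,4y_i]$. On $[0,y_i]$ only the last term of (1) is nonzero, so $b_i\ge c/y_i$ there. Set $g_+=\sum_i2^{k-i}b_i$. The first three bounds are immediate.

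For $i>k$, (S1) gives $\Phi_+(y_{i-1})\ge(L2^{(i-1-k)/\kappa})^{1+2\kappa}a_i^+$. Therefore

$$
\int_{y_{i-1}}^{y_i}\frac{p^2}{g_+}\le\frac{C2^{i-k}y_i}{\Phi_+(y_{i-1})}\le CL^{-2\kappa}2^{k-i}.
$$

Summing gives the fourth bound. The bound on $F_+(y_{N_+})$ follows from (S1). ∎

From now on, fix $\eta=1/\{4(2m+1)(2+1/\kappa)\}$. Call $\Xi$ *$h$-fine* if every $z\in\mathbb R$ is within $h\langle z\rangle^{1+\eta}$ of $\Xi$.

For $h\le1$ there is an $h$-fine set with at most $C/h$ points. Indeed, $\psi(z)=\int_0^z\langle u\rangle^{-1-\eta}du$ is bounded, so $\psi^{-1}(h\mathbb Z)$ has at most $C/h$ points. If $z'$ is the point of this set nearest to $z$ between $0$ and $z$, then $h\ge|\psi(z)-\psi(z')|\ge|z-z'|\langle z\rangle^{-1-\eta}$.

**Lemma S.6.** *There is $h_0\in(0,1/4]$ with the following property. Let $0<h\le h_0J^{-1/(2m)}$, $\beta=h^{2m+1}$ and $\beta/T\le\delta\le1/4$. Suppose that $\Xi$ is $h$-fine and meets the $N(T)+2$ tail intervals with $k=0$ and $L=\beta^{-1/\kappa}$. Then some spline density $f$ with domain $A_\delta$ and interior knots $\Xi\cap\operatorname{int}A_\delta$ satisfies*

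$$
G_T(f^{\otimes J})\le CJ(\delta+h^{2m}/T).
$$

*Proof.* Put $\tau=\beta^2/L$, so that $\tau^\eta=h^{1/4}$, and let $E=\{p\ge\tau\}$. We take $h_0$ as small as the estimates below require.

*Step 1: the region where $p$ is not too small.* Fix $z\in E$. Let $e=h\langle z\rangle^{1+\eta}$ and $U_z=[z-5me,z+5me]$. Since $\langle z\rangle\le C/p(z)\le C/\tau$, we have $e/\langle z\rangle\le Ch^{3/4}$. Every point of $U_z$ is thus within $2e$ of $\Xi$. It follows that $U_z$ contains $m$ knots on each side of $z$, and hence contains the support of every $B_k$ whose support contains $z$.

By (A3), $|(p^\eta)'(u)|\le C/\langle u\rangle$. For $u\in U_z$ this gives

$$
|p(u)^\eta-p(z)^\eta|\le Ch^{3/4}\le Ch^{1/2}p(z)^\eta.
$$

So $p(u)=\{1+O(h^{1/2})\}p(z)$ on $U_z$.

Let $s_0=\sum_k(\Gamma_kp)B_k$, summed over those $B_k$ whose supports meet $E$. By Lemma 2.1(b), each coefficient satisfies $\Gamma_kp=\{1+O(h^{1/2})\}p(u)$ for all $u\in\operatorname{supp}B_k$. Therefore

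$$
s_0\in\mathcal C(\Xi),\qquad s_0\le2p\ \text{ on }\mathbb R,\qquad s_0\ge p/2\ \text{ on }E.
$$

Subtracting the Taylor polynomial of $p$ at $z\in E$, and using Lemma 2.1(b) and (A3), we obtain

$$
|s_0(z)-p(z)|\le Ce^m\langle z\rangle^{-m}p(z)^{1-\eta}\le Ch^mp(z)^{1-(m+1)\eta}.
$$

Since $2(m+1)\eta<\kappa/(1+\kappa)$, the function $p^{1-2(m+1)\eta}$ is integrable. Hence

$$
\int_E\frac{(p-s_0)^2}p\le Ch^{2m}. \tag{S10}
$$

*Step 2: the remaining region.* Being $h$-fine, $\Xi$ has $m$ points in each of $[-1,0]$ and $[0,1]$. Take $g_\pm$ from Lemma S.5, and put $g=\beta(g_++g_-)$ and $s=s_0+g$. Because $L^{-\kappa}/T\le\delta$, the function $g$ is positive on $A=A_\delta$. Moreover,

$$
\int g\le4\beta,\qquad\int_{A\setminus E}\frac{p^2}g\le\frac{C(\tau L+L^{-2\kappa})}\beta\le C\beta.
$$

The quantity $(p-s)^2/s$ is at most $4(p-s_0)^2/p+2g$ on $E$, and at most $2p^2/g+2g$ on $A\setminus E$. With (S10), this gives

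$$
X:=\int_A\frac{(p-s)^2}s\le Ch^{2m}.
$$

*Step 3: the gap.* Use the notation of Lemma S.2, and put $P=1-2\delta$. We have $S\le3$ and, by Cauchy–Schwarz, $(S-P)^2\le SX$. Thus $S\ge1/4$, and

$$
W=\frac{S(X+2P-S)}{P^2}\le1+\frac{SX}{P^2}\le1+Ch^{2m}.
$$

Next,

$$
S\mathcal K\le S\mathcal K+S\varphi(P/S)=\int_As\,\varphi(p/s)\le2X+\int_{A\cap\{s>4p\}}s\log\frac sp .
$$

Where $s>4p$ we have $s\le2g$. Since $s\le C$, (S2) bounds the last integral by $C\beta\log(1/\delta)$. Using $\delta\ge\beta/T$, we get $\mathcal K\le Ch^{2m}(1+\log T)$.

As $Jh^{2m}\le1$, we have $W^J\le1+CJh^{2m}\le C$. The claim follows from (S4), Lemma 2.1(a), and the inequality $(1+\log T)e^{-c(T-1)}\le C/T$. ∎

The second construction gives up accuracy in the center to save knots.

**Lemma S.7.** *There is a constant $C_5\ge a_0$ with the following property. If $y\ge C_5J^{1/\kappa}$ and $y^{4J}\le3T$, then some spline density $f$ with at most $N(T,y)+2m+4$ interior knots satisfies*

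$$
G_T(f^{\otimes J})\le Cy^{2J}/T.
$$

*Proof.* Let $\delta=1/(4JT)$ and $L=(4J)^{1/\kappa}$. On each side, apply Lemma S.5 with $k$ equal to the largest $i\le N_\pm$ such that $a_i^\pm\le y$. The indices strictly between $k$ and $N_\pm$ are counted by $N(T,y)$. Hence at most $N(T,y)+4$ tail knots and $2m$ central knots are needed.

The function $s=g_++g_-$ is positive on $A_\delta$, and in (S5) it gives $Z\le CLy$. This is at most $y^2$ if $C_5$ is large. Thus $W^J\le y^{2J}\le\sqrt{3T}$. Since $J\le3T$ and $y\le3T$, we also have $\mathcal K\le C\log(3T)$. The last term of (S4) is therefore at most

$$
CT\log(3T)\exp\Big\{-\frac{T-1}{8\sqrt{3T}}\Big\}\le\frac CT.
$$

The other two terms sum to at most $2y^{2J}/T$. ∎

### S.1.5 Proof of Theorem 4.2

Put

$$
h_1=\min\{h_0/C_2,\ C_2^{-2m-1}\},\qquad h=\min\{h_*,\ h_1J^{-1/(2m)}\},\qquad\delta=F(Hh).
$$

Then $Jh^{2m}\asymp r_{\rm fix}$. Since $h\le h_*$, we have $\delta\ge h^{2m}/T\ge(C_2h)^{2m+1}/T$.

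Suppose that $\delta\le1/4$. Then $A_\delta\subset[-Hh,Hh]$. Place the prespecified knots on $A_\delta$ and extend them periodically. The resulting set has spacing at most $2C_2h\le1$, so it is $C_2h$-fine and meets every tail interval. Lemma S.6, applied with $C_2h$, gives

$$
G^*\le CJ\delta. \tag{S11}
$$

*Upper bounds.* If $Jh_*^{2m}\le h_1^{2m}$, then $h=h_*$ and $\delta=h_*^{2m}/T\le1/4$. By (S11), $G^*\le Cr_{\rm fix}/T$, and Lemma S.1 gives $d^2(\widehat q,\pi)\le Cr_{\rm fix}$. Otherwise $r_{\rm fix}$ is bounded below, and $d^2\le2$ suffices.

*Lower bounds.* We claim that $\sigma_j'=\max\{\sigma_j,a_0\}$ is at least $cHh$ for at least half of the factors of $\widehat q$. If $\delta$ exceeds a small constant, then $Hh\le C$ and the claim is immediate.

Otherwise, (S11) and Lemma S.1 show that at least half of the factors have $\epsilon_j\le C\delta<\min_\pm F_\pm(0)$. The domain of such a factor contains $0$, so it lies in $[-\sigma_j',\sigma_j']$. If $\sigma_j'\le Hh$, then (S1) gives

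$$
F(\sigma_j')\le\epsilon_j\le CF(Hh)\le C\Big(\frac{\sigma_j'}{Hh}\Big)^\kappa F(\sigma_j').
$$

This proves the claim. By (S6) and (S7), $d^2(\widehat q,\pi)\ge cJh^{2m}$. Finally, Lemma S.1 gives $G^*\ge d^2(\widehat q,\pi)/(12T)$. ∎

### S.1.6 Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* Let $n=1+(H-N(T))_+$, and let $n_0$ be a large constant. As above, the lower bound on $G^*$ follows from the lower bound on $d^2$.

*Case A: $n\ge n_0J^{1/(2m)}$.* For a large constant $C_6$, there is a $(C_6/n)$-fine set with at most $n/2$ points. Take $n_0\ge\max\{6,C_6/h_0\}$. Adding one point in each tail interval gives at most $n/2+N(T)+2\le H$ knots. Lemma S.6, with $h=C_6/n$ and $\delta=h^{2m+1}/T$, yields

$$
TG^*\le CJn^{-2m}\le C.
$$

Together with Lemma S.1, this proves both upper bounds.

It also gives $TD_T(\widehat q_j,p)\le C$ for every $j$. By Lemma S.4 and (S3), each factor has at least $N(T)-C$ breakpoints outside $[-a_0,a_0]$. At most $Cn$ remain for $I_0$. Lemma S.3 and (S7) now give $d^2(\widehat q,\pi)\ge cJn^{-2m}$.

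*Case B: $n<n_0J^{1/(2m)}$.* Here $r_{\rm free}\asymp1$, so we only need to show that $d^2(\widehat q,\pi)\ge c$. By Lemma S.3 and (S7), it suffices to find a constant $R$ such that every factor has fewer than $RJ^{1/(2m)}$ breakpoints in $I_0$.

Suppose that $\widehat q_j$ has $k\ge RJ^{1/(2m)}$ breakpoints there, where $R\ge1$. Put $V=1+TD_T(\widehat q_j,p)\le3T$. Lemma S.4 gives

$$
k+N(T,V)\le H+C. \tag{S12}
$$

We have $H\le N(T)+n$ and, by (S3), $N(T)\le N(T,V)+C\log(2+2\log_2V)$. Hence

$$
k\le n+C\log(2+2\log_2V).
$$

For large $R$, this forces $\log V\ge e^{ck}$.

Let $y=V^{1/(4J)}$. Since $J\le k^{2m}$ and $k\ge R$, we have $y\ge C_5J^{1/\kappa}$ when $R$ is large. Lemma S.7 therefore applies. By (S3) and (S12), the density it provides has at most

$$
N(T,V)+C\log(8J)\le H-k+C\log(8J)\le H
$$

interior knots, again for large $R$. Thus $TG^*\le C\sqrt V$. Near-optimality and Lemma S.1 give

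$$
V\le1+12TG^*\le C\sqrt V.
$$

None of these constants depends on $R$. For large $R$, the last display contradicts $\log V\ge e^{cR}$. ∎

*Proof of Theorem 4.4.* Apply Lemma S.7 with $y=V^{1/4}$. For large $V_0$, the resulting gap is at most $C\sqrt V/T\le V/T$. By (S3), at most $N(T,V)+C$ interior knots are used.

Conversely, suppose that $G^*\le V/T$ with $H$ knots. A near-optimal $f$ then has $1+TD_T(f,p)\le13V$. Lemma S.4 and (S3) give $H+2\ge N(T,V)-C$. ∎

### S.1.7 Proof of Theorem 4.5

Let $\sigma$ be the length of the domain of $\widehat q$. We may assume that $d(\widehat q,p)$ is below a small constant. The excluded mass is at most $d^2(\widehat q,p)$, so the domain contains $[-a_0,a_0]$. In particular, $\sigma\ge a_0$ and the domain lies in $[-\sigma,\sigma]$.

The density $p$ is not affine on $I_0$, so $\widehat q$ is at $L^1(I_0)$-distance at least $c$ from the affine functions. Taylor's formula then gives $\int_{I_0}(\widehat q'')^2\ge c$. With Lemma S.1,

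$$
\Psi_\lambda(\widehat q)\ge F(\sigma)+c\lambda\sigma^5. \tag{S13}
$$

We compare $\widehat q$ with a flatter density that excludes little mass. Let $R$ be a large constant. Until it is fixed, only $C_R$ may depend on it. If $2C_2R\sigma>H$, the theorem follows from (S6), so assume otherwise.

Set $\delta=\max\{F(R\sigma),1/(4T)\}$, which is at most $1/4$ for large $R$. The interval $A=A_\delta$ lies in $[-R\sigma,R\sigma]$. The prespecified knots on $A$, extended periodically, have spacing at most $1$.

For $y_i=2^iR^2$, let $b_i$ be a B-spline on this grid with one knot in $[2y_i,3y_i]$ and one in each interval $[-2ly_i,-(2l-1)y_i]$, $1\le l\le m$. Its knots are at least $y_i$ apart, and its support has length at most $Cy_i$. By (1),

$$
b_i\ge c/y_i\ \text{ on }[-y_i,y_i],\qquad|b_i''|\le Cy_i^{-3}.
$$

Let $s=\sum_{i=0}^{i_1}2^{-\kappa i}b_i$, where $y_{i_1}\ge R\sigma$, and let $f=s1_A/S$ with $S=\int_As$. By Lemma 2.1(a), $f\in\mathcal Q_H^{\rm fix}$.

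We have $s\le C$, $S\le C$, and

$$
\int_A\frac{p^2}s\le CR^2+C\sum_{i\ge1}2^{\kappa i}y_i\,y_{i-1}^{-1-2\kappa}\le CR^2.
$$

Lemma S.2 and (S1) thus give

$$
G_T(f)\le4R^{-\kappa}F(\sigma)+C_R/T.
$$

To bound the penalty, put $x=|A|/R^2\le2\sigma/R$. For large $R$, the interval $A$ meets $[-R^2/2,R^2/2]$, so $S\ge c\min\{1,x\}$. We also have $|s''|\le CR^{-6}$ and $\|s''\|_{L^2(\mathbb R)}\le CR^{-5}$. Hence $\int_A(s'')^2\le CR^{-10}\min\{1,x\}$, and

$$
|A|^5\int_A(f'')^2\le C\max\{x^4,x^5\}\le C\sigma^5R^{-4}.
$$

By (S13), we can now fix $R$ so large that $\Psi_\lambda(f)\le\frac14\Psi_\lambda(\widehat q)+C_R/T$. Since $\Psi_\lambda(\widehat q)\le2\Psi_\lambda(f)$, it follows that $F(\sigma)\le\Psi_\lambda(\widehat q)\le4C_R/T$. By (S1), $\sigma\ge c\ell_T$, and (S6) completes the proof. ∎

### S.1.8 Proof of Corollary 4.6

(a) By Theorem 4.2, consistency is equivalent to $h_*\to0$. Suppose that $H/\ell_T\to\infty$, and fix $u>0$. Eventually (S1) gives $TF(uH)\le\{\ell_T/(uH)\}^\kappa<u^{2m}$, so $h_*<u$.

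Conversely, suppose that $h_*\to0$. Then $F(Hh_*)=h_*^{2m}/T$ tends to zero and is eventually at most $1/T$. Hence $Hh_*\to\infty$, and eventually $\ell_T\le Hh_*$.

(b) This is immediate from Theorem 4.3.

(c) The number $\ell=Hh_*$ solves

$$
\ell^{2m}/F(\ell)=TH^{2m}. \tag{S14}
$$

It therefore tends to infinity with $H$, and so does $H^{2m}r_{\rm fix}$.

(d) Lemma S.2 with $s=1$ gives $\limsup_{T\to\infty}G^*\le4J\delta$ for every $\delta\in(0,1/4]$. By Lemma S.1, $\epsilon_j\to0$, so $\sigma_j\to\infty$. Since $\sup\widehat q_j\le CH/\sigma_j$, we have for every $a>0$

$$
\int\sqrt{\widehat q_jp}\le(CaH/\sigma_j)^{1/2}+F(a)^{1/2}.
$$

The left side thus tends to zero. By Jensen's inequality, $D_{KL}(\widehat q\|\pi)\ge-2\log\int\sqrt{\widehat q\pi}\to\infty$. ∎

### S.1.9 Derivation of Table 1

The first two rows follow from (S14) and the definition of $\ell_T$. For large $a$, we use $F(a)\asymp a^{-\nu}$ in Case 1 and $-\log F(a)\asymp a^\alpha$ in Case 2.

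For the last two rows, fix a side and put $u_i=\log a_i^\pm$, so that $u_i\to\infty$.

In Case 1, $\Phi_\pm(a)\asymp a^{2\nu+1}$. Thus $u_{i+1}=(2\nu+1)u_i+O(1)$, and $u_i\asymp(2\nu+1)^i$. The counted rungs are those with $\log V\le u_i<\nu^{-1}\log T+O(1)$, which gives both entries.

In Case 2, $\log\Phi_\pm(a)\asymp a^\alpha$, so $\log u_{i+1}=\alpha u_i+O(1)$. For large $i$,

$$
\tfrac\alpha2u_{i+1}\ge\exp(\tfrac\alpha2u_i),\qquad2\alpha u_{i+1}\le\exp(2\alpha u_i).
$$

Hence $\log^*a_i^\pm=i+O(1)$, and likewise $\log^*\{1/F_\pm(a_i^\pm)\}=i+O(1)$. Counting the rungs on both sides gives the remaining entries. ∎
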